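\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{m^{-\omega(1)}}
\newcommand{\Pol}{\textsc{Polaris}}

\title{\Pol{} Mixes in Polynomial Time on Networks with Hubs,\\ and the Uniform Distribution Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Pol{} is a null model for colored multigraphs that fixes the degree sequence and the Joint Color Matrix. It is sampled by edge swaps, and its authors left open how many swaps are needed. We prove that polynomially many suffice for the uniform distribution on a broad class of sparse networks whose color classes are large and have many internal edges. The class allows hubs of linear degree, power laws with any exponent above two, and polynomially many colors.

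The uniform distribution is the case $\alpha=1$ of the family obtained by conditioning negative binomial edge multiplicities of shape $\alpha$. We show that it is the exact boundary of tractability on this class. For every $\alpha\ge1$ the swap chain mixes in polynomial time. For every $\alpha<1$ it can need $\exp(m^{\Omega(1)})$ steps on $m$ edges, and no polynomial-time approximate sampler exists unless $\mathsf{NP}=\mathsf{RP}$.
\end{abstract}

\section{Introduction}

A polarization score says little until it is compared with the scores of random networks that resemble the observed one. Preti, Riondato, Gionis, and De Francisci Morales~\cite{polaris} designed \Pol{} for this comparison. It consists of all multigraphs with the observed degrees and the observed number of edges between each pair of colors, the Joint Color Matrix (JCM). They gave two Metropolis--Hastings samplers and proved that both converge to any chosen target distribution. They studied the speed of convergence by experiment.

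The obstacle to a mixing bound is a feature that social networks nearly always have: hubs. Under the uniform distribution, two hubs can be joined by polynomially many parallel edges. These multiplicities behave like the coordinates of a point in a high-dimensional polytope, while the rest of the network is sparse. Arguments based on weak dependence fail on the first part, and arguments based on rounding a continuous sample fail on the second.

Our main contribution is a polynomial bound on the mixing time of both \Pol{} samplers in the presence of hubs. The main condition on the degrees concerns the $h$-index, which is at most $\sqrt{2m}$ in every network with $m$ edges. When each color has $\Omega(m)$ vertices and $\Omega(m)$ monochrome edges, we need it to be smaller than this trivial bound only by a polylogarithmic factor. A polynomial margin allows polynomially many colors. The off-diagonal entries of the JCM are arbitrary.

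We also determine which natural alternatives to the uniform distribution can be sampled. Overdispersed counts are commonly modeled as negative binomial with a shape parameter $\alpha>0$. Conditioning such a model on the degrees and the JCM gives a distribution $\pi_\alpha$, and $\pi_1$ is uniform. Our mixing bound holds for every $\alpha\ge1$. For every $\alpha<1$, sampling is $\mathsf{NP}$-hard on the same class of networks.

The proof of the mixing bound splits off an exactly solvable configuration model, which turns the hard constraints into smooth weights. We extract a small Gaussian from each weight and spend it on smoothing the multiplicities between hubs. These become continuous variables whose law is essentially log-concave when $\alpha\ge1$.

The results are asymptotic, and we have not optimized the exponents. We do not prove rapid mixing for every degree sequence and JCM. Section~\ref{sec:concl} lists the cases left open.

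\section{Related Work}

Fosdick et al.~\cite{fosdick} survey configuration models and stress that the uniform distribution on multigraphs differs from the one induced by matching stubs. The latter is easy to sample even with a prescribed JCM, as it is the microcanonical degree-corrected block model of Peixoto~\cite{peixoto}. That swaps connect the multigraphs with given degrees and JCM was shown in~\cite{polaris} and by Almendra-Hern\'andez, De Loera, and Petrovi\'c~\cite{adp}.

Most work on mixing concerns simple graphs without colors, following Kannan, Tetali, and Vempala~\cite{ktv}. Gao and Greenhill~\cite{gg} treated power-law sequences. Recent preprints of Fu, Qin, and Wang~\cite{fqw} and of OpenAI~\cite{oaiswitch} cover all bipartite and all undirected degree sequences. With colors, Amanatidis and Kleer~\cite{ak} proved rapid mixing for simple graphs with two classes of constant degree each. For general degrees, swaps need not connect the simple graphs even with two colors~\cite{ehim}.

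For uniform multigraphs, the well-studied case is the bipartite one, that of contingency tables. Dyer, Kannan, and Mount~\cite{dkm} sample them by rounding when all margins are large, and a recent preprint of OpenAI~\cite{oaitables} gives a polynomial-time sampler for all margins. These results allow neither monochrome edges nor JCM constraints. We know of no earlier polynomial mixing bound for uniform multigraphs that covers all power laws with exponent above two, even for one color.

Several ingredients of our proof are borrowed. Conditioning on a continuous field with a convex effective potential is the two-scale method of~\cite{govw,bb}. That a wide Gaussian hides a lattice is familiar from~\cite{mr}. Lemma~\ref{lem:smooth} uses the cut criterion of Karlin and Novikoff~\cite{kn}, and Lemma~\ref{lem:deconv} uses the classical inverse Weierstrass transform~\cite{hw}.

\section{Preliminaries}

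Throughout, $\alpha>0$ is fixed. We write $A\lesssim B$ for $A=O(B)$ and $A\asymp B$ for $A=\Theta(B)$. Implied constants depend only on $\alpha$, and asymptotics are for $m\to\infty$. We write $\mu(f)$ for the mean of $f$ under $\mu$, and $\varphi_v$ for the centered normal density of variance $v$.

\subsection{The Null Model}

Let $G$ be an observed multigraph on $V$ with $m\ge3$ edges, no isolated vertices, and color classes $V_1,\dots,V_k$. The degree of $u$ is $d_u$, where a self-loop counts twice. The JCM entry $J_{ab}$ is the number of edges between $V_a$ and $V_b$, and $D_a=\sum_{u\in V_a}d_u$.

A \emph{block} is an unordered pair $ab$ of colors, possibly equal, with $J_{ab}>0$. A \emph{cell} is an unordered pair $e=uv$ of vertices, possibly equal, whose colors form a block. We identify a multigraph with its vector $x=(x_e)$ of multiplicities. The ensemble $\cZ$ consists of the multigraphs with the degrees and the JCM of $G$.

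\begin{definition}
For $x\in\cZ$, let
\[
\pi_\alpha(x)\propto\prod_e w(x_e),\qquad w(i)=\frac{\alpha(\alpha+1)\cdots(\alpha+i-1)}{i!}.
\]
\end{definition}

Thus $\pi_1$ is uniform. If the $x_{uv}$ are independent with $\Pr(x_{uv}=i)\propto w(i)(\theta_u\theta_v\theta_{ab})^i$ for $u\in V_a$ and $v\in V_b$, then $\pi_\alpha$ is their law given the degrees and the JCM.

\subsection{Markov Chains}

A \emph{JCM-preserving double edge swap} (JDES) replaces two edges $uv,u'v'$ by $u'v,uv'$, where $u$ and $u'$ have the same color. We write $x\sim x'$ if $x\ne x'$ differ by a JDES.

The samplers \textsc{Polaris-B} and \textsc{Polaris-C} of~\cite{polaris} are irreducible Metropolis--Hastings chains that propose each $x'\sim x$ with probability at least $1/(2km^2)$. We use nothing else about them. A \emph{\Pol{} chain} is either of them, made lazy by holding with probability $1/2$. Its mixing time $t_{\rm mix}(\epsilon)$ is the number of steps needed to come within total variation distance $\epsilon$ of the target from every start.

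\begin{fact}[{\cite[Ch.~7, 12, 13]{lp}}]\label{fact:mc}
Consider a finite chain $P$ with stationary distribution $\pi$.
\begin{itemize}
\item[(a)] If $P$ is lazy and reversible with spectral gap $\gamma$, then $t_{\rm mix}(\epsilon)\le\lceil\gamma^{-1}\ln(1/(\epsilon\min\pi))\rceil$.
\item[(b)] If $0<\pi(A)\le1/2$, then $t_{\rm mix}(1/4)\ge\pi(A)/\big(4\sum_{x\in A,\,x'\notin A}\pi(x)P(x,x')\big)$.
\item[(c)] If $P$ is reversible, and one step from any two states can be coupled so that their expected distance in some metric is multiplied by at most $1-\gamma$, then the spectral gap is at least $\gamma$.
\end{itemize}
\end{fact}

\begin{fact}[\cite{ds}]\label{fact:ds}
For a function $F$ of a uniform ordering of $r$ objects, $\Var F\le\frac1{2r}\sum_{i<j}\E(\Delta_{ij}F)^2$, where $\Delta_{ij}F$ is the change caused by exchanging positions $i$ and $j$.
\end{fact}

\begin{fact}[\cite{prekopa,bl,hs}]\label{fact:convex}
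Marginals of log-concave functions are log-concave. If a probability density on a convex body is within a factor $2$ of $e^{-W}$, where $\nabla^2W\succeq\gamma I$, then $\Var f\le(4/\gamma)\,\E|\nabla f|^2$ for every Lipschitz $f$.
\end{fact}

\begin{fact}[\cite{petrank}]\label{fact:3dm}
There are constants $B$ and $\epsilon_0>0$ with the following property. Given triples on $3N$ elements, each element lying in at most $B$ of them, it is $\mathsf{NP}$-hard to distinguish whether there are $N$ disjoint triples or at most $(1-\epsilon_0)N$.
\end{fact}

\section{The Mixing Time of \Pol}

Let $h$ be the \emph{$h$-index} of $G$, the largest number such that $h$ vertices have degree at least $h$. At most $h$ vertices have degree greater than $h$. Put
\[
\rho=\max_a\frac{m}{\min\{|V_a|,\,J_{aa}\}},\qquad \Lambda=\rho\ln m .
\]
Since $\sum_aJ_{aa}\le m$, we have $k\le\rho$.

\begin{definition}[Tame multigraph]
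$G$ is \emph{tame} if
\begin{itemize}
\item[(T1)] $h\le\sqrt m/\Lambda^{100}$, and
\item[(T2)] for each color $a$, the vertices of $V_a$ with degree greater than $h$ have total degree at most $J_{aa}$.
\end{itemize}
\end{definition}

Tameness depends only on the degrees and the JCM. It allows the maximum degree to be linear in $m$.

\begin{theorem}\label{thm:mix}
Let $\alpha\ge1$. For every tame $G$, a \Pol{} chain with target $\pi_\alpha$ has $t_{\rm mix}(\epsilon)=O(m^{15}\ln(2/\epsilon))$. In particular, this holds for the uniform distribution.
\end{theorem}

\begin{corollary}\label{cor:power}
Fix $\alpha\ge1$, $\tau>2$, and $C$. Suppose that for every $i\ge1$ at most $C|V|i^{1-\tau}$ vertices have degree at least $i$. Suppose also that each color has at least $m^{1-c}$ vertices and at least $m^{1-c}$ monochrome edges, where $c=(\tau-2)/(202\tau)$. Then the bound of Theorem~\ref{thm:mix} holds for all sufficiently large $m$.
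\end{corollary}

The restriction $\alpha\ge1$ cannot be relaxed.

\begin{theorem}\label{thm:hard}
Let $0<\alpha<1$.
\begin{itemize}
\item[(a)] There are arbitrarily large tame multigraphs on which every chain that moves by JDESs and has stationary distribution $\pi_\alpha$ has $t_{\rm mix}(1/4)\ge\exp(m^{\Omega(1)})$.
\item[(b)] Unless $\mathsf{NP}=\mathsf{RP}$, no randomized algorithm running in time polynomial in $m$ samples within total variation distance $1/2$ of $\pi_\alpha$ for every tame $G$.
\end{itemize}
\end{theorem}

The rest of this section presents the steps of the argument. Full proofs are in Appendix~\ref{ax:proofs}.

\subsection{Splitting Off a Configuration Model}

This step works for every $\alpha>0$. Let $\varepsilon_e=\alpha/2$ if $e$ is a loop and $\varepsilon_e=\alpha$ otherwise. Define $g_e$ by
\[
\sum_{i\ge0} g_e(i)t^i=e^{-\varepsilon_et}(1-t)^{-\alpha}=\exp\Big((\alpha-\varepsilon_e)t+\alpha\sum_{j\ge2}t^j/j\Big).
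\]
All $g_e(i)$ are positive, except that $g_e(1)=0$ when $e$ is not a loop. By dominated convergence, $g_e(i)/w(i)\to e^{-\varepsilon_e}$. Hence
\begin{equation}\label{eq:g}
g_e(i)\asymp w(i)\asymp(i+1)^{\alpha-1}\quad\text{on the support of }g_e .
\end{equation}

Give each pair $(y,z)$ of nonnegative integer vectors with $y+z\in\cZ$ probability proportional to $\prod_eg_e(z_e)\varepsilon_e^{y_e}/y_e!$. Since $\sum_i w(i)t^i=(1-t)^{-\alpha}$, the sum $x=y+z$ has law $\pi_\alpha$. Let $\mu$ be the law of $z$, and call the points of its support \emph{states}.

A \emph{constraint} $c$ is a vertex $u$, a block $ab$, or a color $a$. Its target $b_c$ is $d_u$, $J_{ab}$, or $D_a$, respectively. Let $\chi_{ec}\in\{0,1,2\}$ be the contribution to $c$ of one edge in cell $e$, and write $c\in e$ if $\chi_{ec}>0$. The vector $\chi_e$ has entries summing to $5$ and Euclidean norm at most $3$. The \emph{residual} of $c$ is
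\[
r_c(z)=b_c-\sum_e\chi_{ec}z_e .
\]
With $r!=\Gamma(r+1)$ and $a\ne b$, put
\[
\psi_u(r)=\frac1{r!},\qquad\psi_{ab}(r)=\frac{\alpha^r}{r!},\qquad\psi_{aa}(r)=\frac{(\alpha/2)^r}{r!},\qquad\psi_a(r)=r!\,.
\]

Let $z^e$ be obtained from $z$ by raising $z_e$ to the next point in the support of $g_e$. We call $z$ and $z^e$ \emph{neighbors}. Their residuals differ by at most $4$. Write $\bar y_e=\E[y_e\mid z]$, and let $(y)_\ell$ denote a falling factorial.

\begin{lemma}\label{lem:split}
Given $z$, the multigraph $y$ is generated as follows. Take $r_{ab}$ labeled edges for each block. Independently for each color $a$, distribute the $r_a$ edge ends of that color uniformly among $V_a$, subject to each $u$ receiving $r_u$ ends. Moreover,
\begin{equation}\label{eq:mu}
\mu(z)\propto\mu^\circ(z):=\prod_eg_e(z_e)\prod_c\psi_c(r_c(z))\qquad(\text{all }r_c(z)\ge0).
\end{equation}
If $e=uv$ lies in block $ab$, and $z^e$ raises $z_e$ by $\ell\in\{1,2\}$, then, reading $0/0$ as $0$,
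\begin{equation}\label{eq:ratio}
\frac{\mu(z^e)}{\mu(z)}\asymp\E[(y_e)_\ell\mid z]\lesssim\bar y_e^{\,\ell},\qquad
\bar y_e\lesssim\frac{r_ur_vr_{ab}}{r_ar_b},\qquad \sum_e\chi_{ec}\bar y_e=r_c .
\end{equation}
\end{lemma}

The distribution $\mu$ has no equality constraints, and it is enough to prove a Poincar\'e inequality for it. Define
\[
\cD(f)=\sum_{z,e}\min\{\mu(z),\mu(z^e)\}\,\big(f(z^e)-f(z)\big)^2 .
\]

\begin{lemma}\label{lem:reduce}
If $C\ge1$ and $\Var_\mu f\le C\,\cD(f)$ for all $f$, then a \Pol{} chain with target $\pi_\alpha$ has spectral gap $\gtrsim1/(Ckm^7)$.
\end{lemma}

\subsection{Good States}

In this subsection and the next, $G$ is tame, $\alpha\ge1$, and $m$ is large. Note that $\sqrt m\ge\Lambda^{100}$ by (T1).

Put $\delta=\Lambda^{-70}$. A \emph{hub} is a vertex of degree greater than $\delta\sqrt m$. Since $\delta\sqrt m\ge h$, there are at most $h$ hubs. The \emph{large} constraints are the hubs, the blocks with $J_{ab}>\delta m$, and all colors. The others are \emph{small}. Every block $aa$ is large. A cell is \emph{core} if all its constraints are large, and \emph{light} otherwise.

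Define the scales
\[
L_u=\min\{d_u,\sqrt m\},\qquad L_{ab}=J_{ab},\qquad L_a=m,\qquad q_e=L_uL_vL_{ab}/m^2,
\]
where $e=uv$ lies in block $ab$. Let $N_c$ be the number of core cells containing $c$. It is at most $h$ for a hub, and at most $h^2$ in general. From (T1) and $\sum_uL_u\le2m$ we get
\begin{equation}\label{eq:scales}
\max\{1,N_c\}\le L_c/\Lambda^{30}\ \ (c\text{ large}),\qquad q_e\le\delta\ \ (e\text{ light}),\qquad\sum_{e\ni c}q_e\le4L_c .
\end{equation}

Let $p_c(z)=\sum_{e\text{ light}}\chi_{ec}z_e$ and $P_c=L_c/\Lambda^{10}$.

\begin{definition}[Good state]
A state is \emph{good} if $L_c/\Lambda^9\le r_c\le\Lambda^2L_c$ and $p_c\le P_c$ for every large $c$. Otherwise it is \emph{bad}.
\end{definition}

\begin{lemma}\label{lem:bad}
For every $f$, we have $\mu(f^2\one_{\rm bad})\lesssim m^3\,\cD(f)+\negl\mu(f^2)$.
\end{lemma}

Taking $f=1$ shows that bad states are rare. The full statement says that they also contain no traps, which is what gives mixing from every start.

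\subsection{Smoothing the Hubs}

The next lemma is where $\alpha\ge1$ is essential. It says that Gaussian noise makes a core cell log-concave up to a negligible error.

\begin{lemma}\label{lem:smooth}
For large $v$, the function $\Phi(\xi)=\sum_ig_e(i)\varphi_{2v}(\xi-i)$ equals $(1+O(e^{-v/8}))\bar\Phi(\xi)$ uniformly on $\R$, where $\bar\Phi$ is smooth and positive and $(\ln\bar\Phi)''\le2e^{-v}$.
\end{lemma}

Adding noise would change the model. The next lemma compensates by removing the same amount of noise from the weights $\psi_c$.

\begin{lemma}\label{lem:deconv}
Let $\sigma\ge1$ and $\psi=\psi_c$. There is a function $\tilde\psi$, smooth and positive on $[\sigma\ln^2m,\,m^2]$, such that on this interval $U=-\ln\tilde\psi$ satisfies
\[
U'(r)=\pm\ln r+O(1),\qquad U''(r)=\pm(1+o(1))/r .
\]
The sign is $+$ for vertices and blocks and $-$ for colors. If $R\ge(\sigma\ln^2m)/6$ and $[r-R,r+R]$ lies in the interval, then
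\[
\int_{-R}^R\tilde\psi(r-\nu)\,\varphi_\sigma(\nu)\,d\nu=(1\pm\negl)\,\psi(r).
\]
\end{lemma}

Each core cell needs noise of variance $\Lambda^2$ in each of its constraints. By \eqref{eq:scales}, the total $\Lambda^2N_c$ is far below the residual of $c$ in a good state, so Lemma~\ref{lem:deconv} can supply it. This is the purpose of the condition on the $h$-index. The light cells are too weakly dependent to spoil log-concavity, and we obtain the following.

\begin{lemma}\label{lem:proxy}
There is a probability distribution $\hat\mu$ on states such that $\hat\mu\lesssim\mu$ everywhere, $\hat\mu\gtrsim\mu$ on good states, and $\Var_{\hat\mu}f\lesssim m^6\,\cD(f)$ for every $f$.
\end{lemma}

Theorem~\ref{thm:mix} follows from Lemmas~\ref{lem:reduce}, \ref{lem:bad}, and~\ref{lem:proxy}.

\subsection{Below the Threshold}

For Theorem~\ref{thm:hard}, each color consists of one hub and many leaves. The nonzero off-diagonal entries of the JCM form a graph $\Sigma$ of our choice. By \eqref{eq:mu}, the multiplicities between hubs are edge weights on $\Sigma$ whose sum at each vertex is nearly fixed. When $\alpha<1$, the factor $(z_e+1)^{\alpha-1}$ slightly rewards an edge for being almost empty. Along a cycle of $\Sigma$, alternate edges empty together, so their rewards multiply. This creates deep wells, which we use to reward the triples of a three-dimensional matching.

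\section{Conclusion}\label{sec:concl}

On tame networks, the \Pol{} samplers mix in polynomial time for every $\alpha\ge1$, and sampling is hard for every $\alpha<1$. The uniform distribution is therefore the most dispersed member of this family that can be sampled efficiently, unless $\mathsf{NP}=\mathsf{RP}$.

Polynomial mixing for every degree sequence and JCM is not settled here. Our proof does not cover dense networks, very small color classes, an $h$-index very close to $\sqrt m$, or colors whose monochrome edges are few or can be exhausted by hubs. Nor does our bound justify the $m\log m$ steps used in the experiments of~\cite{polaris}. Theorem~\ref{thm:hard} shows that any general proof must distinguish $\alpha=1$ from every smaller value.

\appendix
\section{Supplementary Material}
\subsection{Missing Proofs}\label{ax:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Label the edges of each block, and the two ends of each monochrome edge. There are $\prod_ar_a!/\prod_ur_u!$ ways to distribute the ends. A multigraph $y$ with the residual degrees and JCM arises from
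\[
\frac{2^{\sum_ar_{aa}}\prod_{ab}r_{ab}!}{2^{\sum_uy_{uu}}\prod_ey_e!}
\]
of them. The number of edges of $y$ is fixed, so this count is proportional to $\prod_e\varepsilon_e^{y_e}/y_e!$. This proves the first claim, and summing over $y$ gives \eqref{eq:mu}.

Moving $\ell$ edges of cell $e$ from $y$ to $z$ multiplies the weight of $(y,z)$ by
\begin{equation}\label{eq:move}
(y_e)_\ell\;\varepsilon_e^{-\ell}\,g_e(z_e+\ell)/g_e(z_e).
\end{equation}
With \eqref{eq:g}, this gives the first relation in \eqref{eq:ratio}. By the first claim, $\E[(y_e)_\ell\mid z]$ equals
\begin{equation}\label{eq:moments}
\frac{(r_{ab})_\ell(r_u)_\ell(r_v)_\ell}{(r_a)_\ell(r_b)_\ell},\qquad
\frac{2^\ell(r_{aa})_\ell(r_u)_\ell(r_v)_\ell}{(r_a)_{2\ell}},\qquad
\frac{(r_{aa})_\ell(r_u)_{2\ell}}{(r_a)_{2\ell}}
\end{equation}
for a bichrome cell, a monochrome non-loop cell, and a loop, respectively. These formulas give the two inequalities in \eqref{eq:ratio}. The last identity holds for $y$ itself.
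\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $F:\cZ\to\R$ and $f(z)=\E[F\mid z]$. By \eqref{eq:move}, the law of $x$ given $z^e$ is its law given $z$, reweighted by $(y_e)_\ell\le m^2$. Jensen's inequality and \eqref{eq:ratio} give
\[
\mu(z^e)\big(f(z^e)-f(z)\big)^2\le\mu(z^e)\frac{m^2\Var(F\mid z)}{\E[(y_e)_\ell\mid z]}\lesssim m^2\mu(z)\Var(F\mid z).
\]
There are $O(m^2)$ cells, so $\cD(f)\lesssim m^4\,\E\Var(F\mid z)$. Hence
\[
\Var F=\E\Var(F\mid z)+\Var_\mu f\lesssim Cm^4\,\E\Var(F\mid z).
\]

Given $z$, the colors are independent, so we may add the bounds of Fact~\ref{fact:ds} over the colors. Exchanging two ends of the same color either leaves $x$ unchanged or is a JDES. Each exchange is a measure-preserving involution, and the coefficients of all exchanges sum to at most $\sum_ar_a/4\le m/2$. After averaging over $z$, the coefficient of an ordered pair $(x,x')$ is therefore symmetric and at most $m\pi_\alpha(x)/2$. Thus
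\[
\E\Var(F\mid z)\le m\sum_{\{x,x'\}:\,x\sim x'}\min\{\pi_\alpha(x),\pi_\alpha(x')\}\big(F(x)-F(x')\big)^2 .
\]
A \Pol{} chain $P$ has $\pi_\alpha(x)P(x,x')\ge\min\{\pi_\alpha(x),\pi_\alpha(x')\}/(4km^2)$ for $x\sim x'$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bad}]
\textbf{An escape inequality.}
Let $A$ be a set of states, $\phi$ a real function on states, and $t_0$ a threshold. Suppose that each $z\notin A$ with $\phi(z)>t_0$ has a probability distribution $Q(z,\cdot)$ on neighbors $z'$ with $\phi(z')\ge\phi(z)-4$. Suppose also that the \emph{load} $\sum_z\mu(z)Q(z,z')/\mu(z')$ is at most $1/4$ at every $z'$. Then $\mu(z)Q(z,z')\le\min\{\mu(z),\mu(z')\}$.

Put $I_i=\mu(f^2\one_{A^c}\one_{\phi>t_0+4i})$. Averaging $f(z)^2\le2(f(z)-f(z'))^2+2f(z')^2$ gives, for $i\ge1$,
\[
I_i\le4\cD(f)+\tfrac12\big(I_{i-1}+\mu(f^2\one_A)\big).
\]
Iterating, whenever $t_1-t_0\gtrsim\Lambda^2$,
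\begin{equation}\label{eq:escape}
\mu(f^2\one_{A^c}\one_{\phi>t_1})\le8\cD(f)+\mu(f^2\one_A)+\negl\mu(f^2).
\end{equation}

We will repeatedly use the following \emph{lowering rule}. Fix a constraint $c$ and a set $\mathcal F$ of cells containing it. Let $\phi=\sum_{e\in\mathcal F}\chi_{ec}z_e$ and $t_0>0$. Choose $e\in\mathcal F$ with probability $\chi_{ec}z_e/\phi(z)$, and lower $z_e$ to the previous point in the support of $g_e$.

Put $\ell_e=1$ for loops and $\ell_e=2$ for other cells. If $z'_e>0$, the preimage of $z'$ through $e$ has $z_e=z'_e+1\le2z'_e$. If $z'_e=0$, it has $z_e=\ell_e$. By \eqref{eq:ratio}, the load at $z'$ is therefore
\begin{equation}\label{eq:load}
\lesssim\ \max_{e\in\mathcal F}\bar y_e(z')+\frac1{t_0}\sum_{e\in\mathcal F}\bar y_e(z')^{\ell_e}.
\end{equation}
Also, $\bar y_{uu}\lesssim r_u^2/r_a$, so in every state the light loops of one color satisfy $\sum\bar y_{uu}\lesssim\delta\sqrt m$.

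\medskip\noindent\textbf{Round 1.}
Here $A=\emptyset$. For a color $a$, take $\phi=-r_a$, $t_0=-2m/\Lambda^2$, and $t_1=-m/\Lambda^2$. The set $W$ of vertices of $V_a$ with degree at most $4\rho$ has size at least $m/(2\rho)$. If $r_a<2m/\Lambda^2$, at least $m/(4\rho)$ of them have $r_u=0$. Hence at least $m/(8\rho)$ cells meeting $W$ have $z_e>0$. Lower one of these, chosen uniformly. Cells meeting $W$ have $\bar y_e\le4\rho$, and their $\bar y_e$ sum to at most $r_a$. So the load is $\lesssim(\rho/m)\cdot\rho\cdot m/\Lambda^2=o(1)$.

For a vertex $u$, take $\phi=\bar y_{uu}$, $t_0=\Lambda^2/2$, and $t_1=\Lambda^2$, and raise the loop at $u$. The new value of $\phi$ is $\E[(y_{uu})_2\mid z]/\bar y_{uu}\ge\phi(z)-1$. The load is $\lesssim\Lambda^{-2}$ by \eqref{eq:ratio}.

Let $A_1$ be the set of states with some $r_a<m/\Lambda^2$ or some $\bar y_{uu}>\Lambda^2$. By \eqref{eq:moments} and $r_u,r_{aa}\le r_a$, the states outside $A_1$ and their neighbors satisfy
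\begin{equation}\label{eq:round1}
r_a\gtrsim m/\Lambda^2,\qquad r_u\sqrt{r_{aa}}\lesssim\Lambda r_a\quad(u\in V_a).
\end{equation}

\medskip\noindent\textbf{Round 2.}
Here $A=A_1$. Apply the lowering rule to the light cells of a block $aa$, with $t_0=J_{aa}/8$ and $t_1=J_{aa}/4$. Such a cell $uv$ has an end $v$ that is not a hub. By \eqref{eq:round1},
\[
\bar y_{uv}\lesssim\frac{r_u\sqrt{r_{aa}}}{r_a}\cdot\frac{r_v}{\sqrt{r_a}}\lesssim\Lambda^2\delta .
\]
By \eqref{eq:load}, the load is $\lesssim\Lambda^2\delta+\delta\sqrt m/J_{aa}=o(1)$.

Let $A_2$ consist of $A_1$ and the states with some $p_{aa}>J_{aa}/4$. By (T2), the core cells of block $aa$ hold at most $J_{aa}/2$ edges. Outside $A_2$ we thus have $r_{aa}\ge m/(4\rho)$, and \eqref{eq:round1} gives $r_u\lesssim\Lambda^{3/2}\sqrt m$. Hence all the upper bounds $r_c\le\Lambda^2L_c$ hold outside $A_2$, as do the required lower bounds for colors. At these states and their neighbors,
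\begin{equation}\label{eq:round2}
\bar y_e\lesssim\Lambda^4r_ur_vr_{ab}/m^2\lesssim\Lambda^8q_e .
\end{equation}

\medskip\noindent\textbf{Round 3.}
Here $A=A_2$. For each large $c$, apply the lowering rule to the light cells containing $c$, with $t_0=P_c/2$ and $t_1=P_c$. These cells have $\bar y_e\lesssim\Lambda^8\delta$. The non-loops contribute $\lesssim\Lambda^8\delta\,r_c/P_c\lesssim\Lambda^{20}\delta$ to the second term of \eqref{eq:load}. Light loops occur only when $c$ is a color or a block $aa$, and then they contribute $\lesssim\delta\sqrt m/P_c=o(1)$. So the load is $o(1)$.

For each hub or large block $c$, also apply the rule to all cells containing $c$. Then $\phi=b_c-r_c$. Take $t_0=b_c-2L_c/\Lambda^9\ge L_c/2$ and $t_1=b_c-L_c/\Lambda^9$. Every state that receives load has $r_c\lesssim L_c/\Lambda^9$, so \eqref{eq:round2} gives $\bar y_e\lesssim1/\Lambda$ for $e\ni c$. The load is $\lesssim1/\Lambda+r_c/L_c=o(1)$.

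Every bad state lies in $A_2$ or in one of the sets $\{\phi>t_1\}$ of Round 3. Each round uses \eqref{eq:escape} $O(m)$ times, always with $t_1-t_0\gtrsim\Lambda^2$. Combining the three rounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Write $\varepsilon=\varepsilon_e$. By the definition of $g_e$, we have $\Phi=\Phi_1*\Phi_2$, where
\[
\Phi_1(\xi)=\sum_{i\ge0}w(i)\varphi_v(\xi-i),\qquad \Phi_2(t)=\sum_{j\ge0}\frac{(-\varepsilon)^j}{j!}\varphi_v(t-j).
\]
Extend $w$ by zero to the negative integers. Since $\alpha\ge1$, it is nondecreasing and log-concave.

\medskip\noindent\textbf{The first factor.}
Let $P$ be the law on $\mathbb Z$ proportional to $w(i)\varphi_v(\xi-i)$. Then
\[
(\ln\Phi_1)'(\xi)=(\E_P\,i-\xi)/v,\qquad(\ln\Phi_1)''(\xi)=(\Var_P i-v)/v^2 .
\]
The same formulas relate $\Theta(\xi)=\sum_{i\in\mathbb Z}\varphi_v(\xi-i)$ to the discrete Gaussian, the law proportional to $\varphi_v(\xi-i)$. By Poisson summation, $(\ln\Theta)'$ and $(\ln\Theta)''$ are $O(e^{-2\pi^2v})$.

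Choose the center of a discrete Gaussian $P'$ with parameter $v$ so that it has the same mean as $P$. The ratio $P/P'$ is log-concave, so it is at least $1$ exactly on a nonempty interval of nonnegative integers. This interval is bounded, since otherwise $P$ would have a larger mean than $P'$. Call it $[i_1,i_2]$. Then $\sum_i(P(i)-P'(i))(i-i_1)(i-i_2)\le0$, so $\Var_Pi\le\Var_{P'}i$. Therefore $(\ln\Phi_1)''\le e^{-v}$.

Since $w$ is nondecreasing, $\Phi_1(\xi+1)\ge\Phi_1(\xi)$. Reweighting by $w$ cannot lower a mean, so also $(\ln\Phi_1)'\ge(\ln\Theta)'$. Together these give
\begin{equation}\label{eq:mono}
\Phi_1(\xi-t)\le2\Phi_1(\xi)\qquad(t\ge0).
\end{equation}

\medskip\noindent\textbf{The second factor.}
We have $\Phi_2(t)=\varphi_v(t)F_v(e^{t/v})$, where $F_v(s)=\sum_j(-\varepsilon s)^je^{-j^2/2v}/j!$. As $v\to\infty$, the function $F_v$ tends to $e^{-\varepsilon s}$ in $C^2[0,e]$. So on $t\le v$ we have $\Phi_2\asymp\varphi_v$ and $(\ln\Phi_2)''=-1/v+O(v^{-2})\le-1/(2v)$. Splitting the defining sum at $j=v/2$ gives $\int_v^\infty|\Phi_2|\lesssim e^{-v/8}$.

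\medskip\noindent\textbf{The convolution.}
Put $\bar\Phi(\xi)=\int_{-\infty}^v\Phi_1(\xi-t)\Phi_2(t)\,dt$. By \eqref{eq:mono},
\[
\bar\Phi(\xi)\gtrsim\Phi_1(\xi-v),\qquad|\Phi(\xi)-\bar\Phi(\xi)|\lesssim e^{-v/8}\,\Phi_1(\xi-v).
\]
The second derivative of $\ln\Phi_1(\xi-t)+\ln\Phi_2(t)-e^{-v}\xi^2$ in a direction $(\dot\xi,\dot t)$ is at most
\[
e^{-v}(\dot\xi-\dot t)^2-\dot t^2/(2v)-2e^{-v}\dot\xi^2\le0
\]
on $t\le v$. By Fact~\ref{fact:convex}, $\ln\bar\Phi(\xi)-e^{-v}\xi^2$ is concave.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deconv}]
The function $W=-\ln\psi$ is analytic in the right half-plane, with $W''(s)=\pm\sum_{j\ge1}(s+j)^{-2}$. For real $t\ge1$ we have $W'(t)=\pm\ln t+O(1)$ and $W''(t)=\pm1/t+O(t^{-2})$. On the line $\operatorname{Re}s=t$ we have $|W''|\le1/t$ and $|W'''|\le1/t^2$. Hence
\begin{equation}\label{eq:vertical}
\psi(t+\mathrm iy)=\psi(t)\,e^{-\mathrm iyW'(t)-E_t(y)},\qquad|E_t(y)|\le y^2/(2t).
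\end{equation}
Let $Y$ have density $\varphi_\sigma$. For real $r$ define
\begin{equation}\label{eq:inverse}
\tilde\psi(r)=\frac1{\mathrm i\sqrt{2\pi\sigma}}\int_{\operatorname{Re}s=t}\psi(s)e^{(s-r)^2/2\sigma}\,ds
=e^{(t-r)^2/2\sigma}\,\E\big[\psi(t+\mathrm iY)e^{\mathrm iY(t-r)/\sigma}\big].
\end{equation}
This is real by conjugate symmetry. It does not depend on $t>0$, because $\psi$ grows at most exponentially in vertical strips. Translating $s$ shows that the derivatives of $\tilde\psi$ are given by the same formula applied to the derivatives of $\psi$.

\medskip\noindent\textbf{Derivatives.}
Let $\sigma\ln^2m\le r\le m^2$. By the intermediate value theorem, there is $t=r+O(\sigma\ln m)=(1+o(1))r$ with $t-r=\sigma W'(t)$. For this $t$, the expectation in \eqref{eq:inverse} is $\psi(t)\,\E e^{-E_t(Y)}=\psi(t)(1+O(\sigma/t))$, which is positive. Write $\langle F\rangle=\E[F(t+\mathrm iY)e^{-E_t(Y)}]/\E e^{-E_t(Y)}$. Then
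\begin{align*}
U'(r)&=\langle W'\rangle=W'(t)+O(\sqrt\sigma/t),\\
U''(r)&=\langle W''\rangle-\big\langle(W'-\langle W'\rangle)^2\big\rangle=W''(t)+O(\sigma/t^2).
\end{align*}
Since $\sigma=o(t)$, these are the claimed estimates.

\medskip\noindent\textbf{Convolution.}
Apply \eqref{eq:inverse} at the point $r-\nu$ with $t=r$. This gives
\[
\tilde\psi(r-\nu)\varphi_\sigma(\nu)=\frac1{\sqrt{2\pi\sigma}}\int_\R\psi(r+\mathrm iy)\varphi_\sigma(y)e^{\mathrm iy\nu/\sigma}\,dy .
\]
By Fourier inversion, the integral over all $\nu\in\R$ is exactly $\psi(r)$. Taking instead $t=r-\operatorname{sign}\nu$ and using \eqref{eq:vertical} gives
\[
|\tilde\psi(r-\nu)|\,\varphi_\sigma(\nu)\lesssim m^2\psi(r)\,e^{-|\nu|/\sigma}.
\]
So the range $|\nu|>R$ contributes $\lesssim m^4e^{-R/\sigma}\psi(r)\le\negl\psi(r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
\textbf{Step 1: construction.}
For large $c$, let $\tilde\psi_c=e^{-U_c}$ be given by Lemma~\ref{lem:deconv} with $\sigma_c=\Lambda^2N_c$. If $N_c=0$, put $\tilde\psi_c=\psi_c$, which satisfies the same derivative estimates.

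Give each core cell $e$ a real vector $X_e=(X_{ec})_{c\in e}$, and write
\[
\nu_e=X_e-z_e\chi_e,\qquad\nu_c=\sum_{e\ni c\text{ core}}\nu_{ec},\qquad r^0_c(X)=b_c-\sum_{e\ni c\text{ core}}X_{ec}.
\]
Then $r_c(z)-\nu_c=r_c^0(X)-p_c(z)$.

Put $S=\Lambda^4$. Let $K$ be the set of $X$ such that every $X_e$ is within distance $S$ of the ray $\R_{\ge0}\chi_e$, and $L_c/(2\Lambda^9)\le r^0_c(X)\le2\Lambda^2L_c$ for every large $c$. This set is compact and convex. Define the cutoffs
\[
\zeta(\nu_e)=\min\{1,(3-|\nu_e|/S)_+\},\qquad\theta_c(p)=\prod_{0\le i<p}\min\{1,(2-i/P_c)_+\}.
\]
For nonnegative integer $z$ and $X\in K$, put
\begin{multline*}
\hat\mu^\circ(z,X)=e^{-|X|^2/m^2}\prod_eg_e(z_e)\prod_{e\text{ core}}\Big(\zeta(\nu_e)^2\prod_{c\in e}\varphi_{\Lambda^2}(\nu_{ec})\Big)\\
\times\prod_{c\text{ small}}\psi_c(b_c-p_c)\prod_{c\text{ large}}\theta_c(p_c)\,\tilde\psi_c\big(r^0_c(X)-p_c\big).
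\end{multline*}
For small $c$ we have $b_c-p_c=r_c(z)$, and $\psi_c$ vanishes at negative integers. For large $c$, the factor $\theta_c(p_c)$ is nonzero only if $p_c\le2P_c+1$. So the argument of $\tilde\psi_c$ stays in $[L_c/(4\Lambda^9),\,2\Lambda^2L_c]$, where Lemma~\ref{lem:deconv} applies by \eqref{eq:scales}. Let $\hat\mu$ denote the normalized measure, and also its $z$-marginal.

\medskip\noindent\textbf{Step 2: comparison with $\mu$.}
Fix $z$ and integrate over the $\nu_{ec}$. Under the Gaussian factors, the sums $\nu_c$ are independent with variances $\sigma_c$. On the support, $|\nu_c|\le3SN_c\le3L_c/\Lambda^{26}$. Keep only this restriction, bound the cutoffs and $e^{-|X|^2/m^2}$ by $1$, and apply Lemma~\ref{lem:deconv} with $R=3SN_c$. We get
\[
\int_K\hat\mu^\circ(z,X)\,dX\le2\mu^\circ(z),
\]
and the integral vanishes unless $z$ is a state.

Now let $z$ be good. Restrict the integral to $|\nu_c|\le SN_c/6$ and $|\nu_{ec}|\le S/3$ for all $e,c$. There $X\in K$, all cutoffs equal $1$, and $|X|\lesssim m$. Given $\nu_c$, each $\nu_{ec}$ is Gaussian with mean $\nu_c/N_c$ and variance at most $\Lambda^2$. So the second restriction removes only a fraction $\negl$ of the integral. Lemma~\ref{lem:deconv} with $R=SN_c/6$ gives $\int_K\hat\mu^\circ(z,X)\,dX\gtrsim\mu^\circ(z)$.

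Good states have $\mu$-probability $1-o(1)$ by Lemma~\ref{lem:bad}. The two normalizing constants are therefore within a constant factor of each other. This proves the first two claims.

\medskip\noindent\textbf{Step 3: the light cells are weakly dependent given $X$.}
Given $X$, the core cells are independent of each other and of the light cells. The light cells have a law proportional to $\prod_eg_e(z_e)\prod_c\prod_{0\le j<p_c}R_c(j)$, where
\[
R_c(j)=(b_c-j)_+\ \ (c\text{ small}),\qquad
R_c(j)=\min\{1,(2-j/P_c)_+\}\,\frac{\tilde\psi_c(r_c^0-j-1)}{\tilde\psi_c(r_c^0-j)}\ \ (c\text{ large}).
\]
We read the last expression as $0$ for $j\ge2P_c$. For small $c$ we have $b_c=L_c$. By Lemma~\ref{lem:deconv},
\[
0\le R_c\le\bar R_c,\qquad|R_c(j+1)-R_c(j)|\lesssim\bar R_c\,\Lambda^{10}/L_c,
\]
where $\bar R_c\asymp\Lambda^2L_c$ for vertices and blocks, and $\bar R_c\asymp\Lambda^9/m$ for colors.

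For a light cell put $\bar q_e=\prod_c\bar R_c^{\chi_{ec}}\asymp\Lambda^{24}q_e=o(1)$. Put $\eta_e=\bar q_e$ if $e$ is a loop and $\eta_e=\bar q_e^{\,2}$ otherwise. Given the other cells, the weight of $z_e=i$ relative to $z_e=0$ is at most $g_e(i)\bar q_e^{\,i}$. Since $g_e(1)=0$ for non-loops, $\sum_ii^2g_e(i)\bar q_e^{\,i}\lesssim\eta_e$. The light loops containing any $c$ have $\sum q_e\lesssim\delta L_c$, because $q_{uu}=d_u^2J_{aa}/m^2$ and $d_u\le\delta\sqrt m$. With \eqref{eq:scales}, this gives
\begin{equation}\label{eq:eta}
\sum_{e\ni c\text{ light}}\eta_e\lesssim\Lambda^{48}\delta L_c=\Lambda^{-22}L_c .
\end{equation}

Take two configurations $z,z'$ of the light cells, and put $\Delta_c=\sum_e\chi_{ec}|z_e-z'_e|$. Their relative weights for the value $i$ at cell $e$ differ by
\[
\lesssim i\,g_e(i)\bar q_e^{\,i}\,\Lambda^{10}\sum_{c\in e}\Delta_c/L_c .
\]
Both normalizing constants are at least $1$. So the two conditional laws at $e$ can be coupled with expected difference $\lesssim\eta_e\Lambda^{10}\sum_{c\in e}\Delta_c/L_c$. By \eqref{eq:eta}, the sum of these bounds over $e$ is $\lesssim\Lambda^{-12}\|z-z'\|_1$.

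If there are $n$ light cells, resampling a uniformly chosen one thus multiplies the expected $\ell_1$ distance by at most $1-1/(2n)$. Let $\Var_e$ denote the variance over $z_e$ given $X$ and all other cells. Fact~\ref{fact:mc}(c) and the independence of the core cells give
\begin{equation}\label{eq:tensor}
\Var(f\mid X)\le2\sum_e\E[\Var_ef\mid X].
\end{equation}

Each single-cell conditional law $P$ lives on at most $m+1$ consecutive points of the support of $g_e$. It satisfies $P(j)\gtrsim\min\{P(i),P(l)\}$ for points $i<j<l$ of that support. Indeed, $P$ is decreasing for a light cell, and for a core cell it is within a constant factor of a log-concave sequence by \eqref{eq:g}. Write $j^+$ for the next point after $j$. Expanding $\Var_Pf=\sum_{i<l}P(i)P(l)(f(i)-f(l))^2$ and using Cauchy--Schwarz gives
\[
\Var_Pf\lesssim m^3\sum_j\min\{P(j),P(j^+)\}\big(f(j^+)-f(j)\big)^2 .
\]
Insert this in \eqref{eq:tensor} and integrate over $X$. The integral of a minimum is at most the minimum of the integrals, so Step 2 yields
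\begin{equation}\label{eq:inner}
\E\Var(f\mid X)\lesssim m^3\,\cD(f).
\end{equation}

\medskip\noindent\textbf{Step 4: the law of $X$ is essentially log-concave.}
The density of $X$ on $K$ is proportional to
\[
e^{-|X|^2/m^2}\,H(X)\prod_{e\text{ core}}\Psi_e(X_e),\qquad
\Psi_e(X_e)=\sum_ig_e(i)\,\zeta(X_e-i\chi_e)^2\,e^{-|X_e-i\chi_e|^2/2\Lambda^2},
\]
where $H$ is the sum of the remaining factors over the light cells.

We first remove $\zeta$. Let $t\chi_e$ be the point of the ray nearest to $X_e$, at distance $d\le S$. For $i\ge0$ we have $|X_e-i\chi_e|^2\ge d^2+|\chi_e|^2(i-t)^2$. The terms affected by $\zeta$ have $|\chi_e||i-t|>S$. Some $i_0$ in the support of $g_e$ has $|i_0-t|\le1$, and hence $|X_e-i_0\chi_e|\le d+3$. Comparing with this term and using \eqref{eq:g}, we see that removing $\zeta$ changes $\Psi_e$ by a factor $1+\negl$.

Write $X_e=\xi\chi_e+X_e^\perp$ with $X_e^\perp\perp\chi_e$. Without $\zeta$, the sum is proportional to $e^{-|X_e^\perp|^2/2\Lambda^2}\Phi(\xi)$, where $\Phi$ is as in Lemma~\ref{lem:smooth} with $2v=\Lambda^2/|\chi_e|^2$. So $\Psi_e=(1\pm\negl)\bar\Psi_e$ on $K$, where in any direction $\dot X$
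\begin{equation}\label{eq:cellhess}
-\partial^2\ln\bar\Psi_e\ge|\dot X_e^\perp|^2/\Lambda^2-\negl|\dot X_e|^2 .
\end{equation}

For $H$, put $\tau_c=\sum_e\dot X_{ec}$. With sums over large $c$,
\[
-\partial^2\ln H=\sum_c\tau_c^2\,\E[U_c''(r^0_c-p_c)\mid X]-\Var\Big(\sum_c\tau_cU_c'(r^0_c-p_c)\Bigm| X\Big).
\]
We have $|U_c''|\lesssim\Lambda^9/L_c$. Apply \eqref{eq:tensor}, bounding each $\Var_e$ by the mean square deviation from the value at $z_e=0$. By \eqref{eq:eta}, the variance term is
\[
\lesssim\sum_{e\text{ light}}\eta_e\sum_{c\in e\text{ large}}\tau_c^2\Lambda^{18}/L_c^2\lesssim\Lambda^{-4}\sum_c\tau_c^2/L_c .
\]
For hubs and blocks, $U_c''\ge(1-o(1))/(2\Lambda^2L_c)$, which dominates this error. Therefore
\[
-\partial^2\ln H\ge\frac1{3\Lambda^2\sqrt m}\sum_{u\text{ hub}}\tau_u^2-O\Big(\frac{\Lambda^9}m\Big)\sum_{a}\tau_a^2 .
\]

It remains to control the color terms. The linear form $\dot X_{ea}-\sum_{u\in V_a}\dot X_{eu}$ vanishes when $\dot X_e$ is a multiple of $\chi_e$, so it is $O(|\dot X_e^\perp|)$. Each cell contains at most two colors. By Cauchy--Schwarz,
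\[
\sum_a\tau_a^2\lesssim h\sum_{u\text{ hub}}\tau_u^2+h^2\sum_e|\dot X_e^\perp|^2 .
\]
By (T1), it follows that $-\partial^2\ln H\ge-\sum_e|\dot X_e^\perp|^2/\Lambda^2$.

Add \eqref{eq:cellhess} and the contribution of $e^{-|X|^2/m^2}$. The density of $X$ is within a factor $2$ of $e^{-W}$ for some $W$ with $\nabla^2W\succeq m^{-2}I$. By Fact~\ref{fact:convex}, every Lipschitz $F$ satisfies
\begin{equation}\label{eq:outer}
\Var F(X)\le4m^2\,\E|\nabla F(X)|^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: combining the two scales.}
Let $f$ be a function of $z$, and put $F(X)=\E[f\mid X]$. This is Lipschitz on $K$. Almost everywhere, $\nabla F$ is the conditional covariance of $f$ with $\nabla_X\ln\big(e^{|X|^2/m^2}\hat\mu^\circ\big)$. The $X_e$-component of this gradient has norm
\[
\lesssim|\nu_e|/\Lambda^2+1/(S\zeta(\nu_e))+\ln m .
\]
Here $|\nu_e|\le3S$. Also $\E[\zeta(\nu_e)^{-2}\mid X]\le2$, because removing $\zeta$ changes $\Psi_e$ negligibly. The conditional second moment of the whole gradient is thus $\lesssim h^2\Lambda^4\le m$. By Cauchy--Schwarz, $|\nabla F|^2\lesssim m\Var(f\mid X)$. Now \eqref{eq:outer} and \eqref{eq:inner} give
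\[
\Var_{\hat\mu}f=\E\Var(f\mid X)+\Var F\lesssim m^3\,\E\Var(f\mid X)\lesssim m^6\,\cD(f).
\]
If there are no core cells, then $X$ is absent and \eqref{eq:inner} already suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
The chain is irreducible, and there are finitely many instances for each $m$, so we may assume that $m$ is large. Shift $f$ so that $\hat\mu(f)=0$. By Lemmas~\ref{lem:proxy} and~\ref{lem:bad},
\[
\mu(f^2)\lesssim\Var_{\hat\mu}f+\mu(f^2\one_{\rm bad})\lesssim m^6\,\cD(f)+\negl\mu(f^2).
\]
Hence $\Var_\mu f\le\mu(f^2)\lesssim m^6\,\cD(f)$. By Lemma~\ref{lem:reduce}, the spectral gap is $\gtrsim1/(km^{13})$.

Since $|\cZ|\le(2m)^{2m}$ and $1\le w(i)\le\alpha^i$, we have $\ln(1/\min\pi_\alpha)\lesssim m\ln m$. Finally $k\ln m\le\Lambda\le m$, and Fact~\ref{fact:mc}(a) gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here constants may depend on $C$ and $\tau$. The $j$th largest degree is $O((m/j)^{1/(\tau-1)})$. So $h=O(m^{1/\tau})$, and the $h$ largest degrees sum to $O(m^{2/\tau})=o(m^{1-c})$. This gives (T2). Since $\rho\le m^c$ and $1/2-1/\tau=101c$, (T1) holds for large $m$.
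\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{The instances.}
Let $\Sigma$ be a simple graph of bounded degree on $k$ vertices, with edge set $E$ and demands $c_a\in\{1,2,3\}$. Its vertices are our colors. Put $T=2k^{200}$. Set $J_{aa}=T^2$, set $J_{ab}=8T^2$ for $ab\in E$, and set all other entries to zero. Then $D_a=(2+8\deg_\Sigma a)T^2$.

Let $\sigma_a=D_a\sqrt{\alpha/8}\,/T\asymp T$. Color $a$ consists of one hub of degree $d_a=\lfloor\sigma_a\rfloor+c_aT$ and of $D_a-d_a$ vertices of degree one. Distributing the edge ends of each color arbitrarily gives a member of $\cZ$ in polynomial time. We have $m\asymp kT^2$, $\rho\asymp k$, $h=k$, and $d_a\lesssim T$. So the instance is tame for large $k$.

A cell at a vertex of degree one has $z_e=0$. So $z$ consists of values $z_e$ on $E$ and loop values $z_{aa}$ at the hubs, all $O(T)$. Let $j_a=2z_{aa}+\sum_{e\in E,\,e\ni a}z_e$. For block and color constraints, $(b_c)_j\asymp b_c^{\,j}$ when $j=O(T)$. Moreover,
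\[
\frac{J_{ab}}{\alpha D_aD_b}=\frac1{\sigma_a\sigma_b}\quad(ab\in E),\qquad\frac{2J_{aa}}{\alpha D_a^2}=\frac1{4\sigma_a^2}.
\]
By \eqref{eq:mu}, $\mu(z)$ is therefore proportional, up to a factor $e^{O(k)}$, to
\[
W(z)=\prod_{e\in E}g_e(z_e)\prod_a4^{-z_{aa}}g_{aa}(z_{aa})\prod_a\phi_a(j_a).
\]
Here $\phi_a(j)$ is the Poisson$(\sigma_a)$ probability of $d_a-j$ divided by that of the mode $\lfloor\sigma_a\rfloor$. It is at most $1$, and it equals $\exp(-\Theta((j-c_aT)^2/T)+O(1))$ for $0\le j\le d_a$.

\medskip\noindent\textbf{Estimates.}
Put $s=\lceil\sqrt T\rceil$, $Q=T/s$, and $\kappa=sT^{\alpha-1}$, so that $s^\alpha=\kappa Q^{1-\alpha}$. We have $\sum_j\phi_a(j)\lesssim s$. By \eqref{eq:g}, for every $j\ge0$,
\begin{equation}\label{eq:sums}
\sum_{i=O(T)}g_e(i)\lesssim\kappa Q,\qquad
\sum_ig_e(i)\phi_a(i+j)\lesssim\kappa Q^{1-\alpha},\qquad
\sum_{i\ge T/10}g_e(i)\phi_a(i+j)\lesssim\kappa .
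\end{equation}
Each loop factor sums to $O(1)$.

Suppose that integers $z^*_e\in\{0\}\cup[T/2,2T]$ sum to exactly $c_aT$ at each vertex $a$ of $\Sigma$, and that at least $i$ of them are zero. Let each $z_e$ range over $[z_e^*+2,z_e^*+2+s]$, with all loops empty. Then every $\phi_a(j_a)\gtrsim1$, and so
\begin{equation}\label{eq:lower}
\sum_zW(z)\ge e^{-O(k)}\kappa^{|E|}Q^{(1-\alpha)i}.
\end{equation}

Call $z$ \emph{balanced} if $|j_a-c_aT|\le T/(100k)$ and $z_{aa}\le T/(200k)$ for all $a$. The edge values at $a$ then sum to $c_aT$ up to an error of $T/(50k)$. Unbalanced states have total weight at most $T^{O(k)}e^{-\Omega(T/k^2)}$. Whenever some $z^*$ exists, they have probability $e^{-\Omega(k)}$.

By \eqref{eq:moments}, each $e\in E$ has $\E[(y_e)_j\mid z]\le O(1)^j$, and hence $\Pr(y_e\ge j)\le O(1)^j/j!$. So with probability $1-e^{-\Omega(k)}$,
\begin{equation}\label{eq:close}
0\le x_e-z_e\le T/(100k)\qquad\text{for all }e\in E .
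\end{equation}

\medskip\noindent\textbf{Part (a).}
Let $\Sigma$ be an even cycle with edges $1,\dots,k$ and all demands $1$. Alternating the values $0$ and $T$ gives \eqref{eq:lower} with $i=k/2$.

A balanced state with $z_1\in[T/4,3T/4]$ has every $z_e\ge T/10$. Bound the sum over $z_1$ by the first estimate in \eqref{eq:sums}. Bound the sum over each later edge by the third, using the factor $\phi_a$ of the vertex before it. These states have total weight at most $e^{O(k)}\kappa^kQ$. With \eqref{eq:lower} and \eqref{eq:close}, we obtain
\[
\pi_\alpha(T/3\le x_1\le2T/3)\le e^{-\Omega(k)} .
\]

With probability $1-o(1)$, therefore, exactly one of $x_1,x_2$ is below $T/2$. They have the same law by rotational symmetry, so $\pi_\alpha(x_1<T/2)=1/2+o(1)$. A JDES changes $x_1$ by at most $2$. Apply Fact~\ref{fact:mc}(b) to the less likely of $\{x_1<T/2\}$ and its complement. This gives $t_{\rm mix}(1/4)\ge e^{\Omega(k)}$, and $k\asymp m^{1/401}$.

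\medskip\noindent\textbf{Part (b).}
Take an instance of Fact~\ref{fact:3dm}. It has at most $BN$ triples. Let $M=\lceil(4B+1)/((1-\alpha)\epsilon_0)\rceil$.

The graph $\Sigma$ has a vertex of demand $1$ for each element. For each triple it has a vertex of demand $3$, joined to its three elements by \emph{incidence edges}. Through each triple vertex we add a cycle of length $2M+1$, whose $2M$ new vertices have demand $2$. Number the edges of this cycle $1,\dots,2M+1$, starting at the triple. Then $k\asymp N$.

Suppose that there are $N$ disjoint triples. For these triples, put $z^*=T$ on the incidence edges, $0$ on the odd cycle edges, and $2T$ on the even ones. For the other triples use $0$, $3T/2$, and $T/2$, respectively. All demands are met, so \eqref{eq:lower} holds with $i=MN$.

Call a triple \emph{full} in $z$ if its three incidence edges all have value at least $2T/3$. In a balanced state, the following hold.
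\begin{itemize}
\item Each incidence edge has value at most $1.02T$.
\item The odd edges of a cycle differ by at most $T/50$, and edges $1$ and $2M+1$ sum to at most $3.02T$. Hence every even edge has value at least $T/10$.
\item If a triple is not full, then edges $1$ and $2M+1$ of its cycle sum to at least $0.27T$. Hence its odd edges also have value at least $T/10$.
\end{itemize}

Fix the set of full triples, which can be done in $e^{O(k)}$ ways, and bound $\phi_a$ by $1$ at elements and triples. Use the first estimate in \eqref{eq:sums} for the incidence edges and for edge $1$ of each cycle. Sum each later cycle edge together with the factor $\phi_a$ of the vertex before it. For the $M$ later odd edges of a full triple use the second estimate, and for all other edges use the third.

The balanced states with at most $(1-\epsilon_0)N$ full triples thus have total weight at most
\[
e^{O(k)}\kappa^{|E|}Q^{4BN+(1-\alpha)(1-\epsilon_0)MN}.
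\]
By \eqref{eq:lower} and the choice of $M$, their probability is at most $e^{O(k)}Q^{-N}=o(1)$.

By \eqref{eq:close}, with probability $1-o(1)$ more than $(1-\epsilon_0)N$ triples are full in $x$ as well. The triples that are full in $x$ are then disjoint, because the incidence edges at each element have total multiplicity less than $4T/3$.

Now run the supposed sampler. Accept if the full triples of its output are disjoint and number more than $(1-\epsilon_0)N$. This accepts with probability at least $1/2-o(1)$ when there are $N$ disjoint triples. It never accepts when there are at most $(1-\epsilon_0)N$. Hence $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\end{document}
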